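# Quadratic Depth Rates and a Subquartic Capacity Bound for Hölder Class with Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many blocks a standard fixed-width Transformer needs to approximate $\alpha$-Hölder functions of $d_0$ variables within error $\varepsilon$. For $\alpha\le1$, He, Jiao, Lu and Yang place this number between $\varepsilon^{-d_0/(4\alpha)}$ and $\varepsilon^{-d_0/\alpha}$. We improve both bounds. First, $O(\varepsilon^{-d_0/(2\alpha)})$ blocks suffice for every $\alpha>0$, with one attention head and four neurons per layer. Tokens of dimension at least two need not be enlarged. Second, this order is optimal when the number of active attention layers is bounded, whatever the weights. When every attention layer is active and the weights are at most exponential in a power of the depth, it is optimal up to a factor $\log^{1/2}(1/\varepsilon)$. Third, with neither restriction, $\Omega(\varepsilon^{-d_0/(4\alpha)}\log^{1/4}(1/\varepsilon))$ blocks are necessary. For this we reduce the factor $2^{q(q-1)/2}$ in Khovanskii's bound for systems with $q$ exponentials to $\exp(O(q^2/\log q))$. The exact exponent for the fully unrestricted class remains open.

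## 1. Introduction

A standard Transformer block combines Softmax self-attention, a ReLU feed-forward layer and residual connections. At fixed width, the size of the model is its number of blocks $D$, and a basic question is how fast the approximation error decays with $D$.

He et al. [1] obtained the rate $D^{-\alpha/d_0}$ on the Hölder class with $\alpha\le1$, and a lower bound of order $D^{-4\alpha/d_0}$. They ask for tighter bounds on both sides and for a construction that exploits smoothness above one. Their upper bound is limited by a value mapping that spends separate layers on every grid cell. Their lower bound is limited by the quartic VC-dimension estimate for computations with exponentials, which rests on Khovanskii's theorem.

**Table 1.** Size needed for accuracy $\varepsilon$, up to constants. Here $s=\varepsilon^{-d_0/\alpha}$, $A$ is the number of active attention layers and $B$ bounds the weights. Size means blocks, except in the second row, where it means parameters.

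| Reference | Smoothness | Restriction | Sufficient | Necessary |
|---|---|---|---|---|
| He et al. [1] | $\alpha\le1$ | none | $s$ | $s^{1/4}$ |
| Lai and Sun [2] | $\alpha>0$ | (growing width) | $s$ | – |
| This paper | $\alpha>0$ | none | $s^{1/2}$ | $(s\log s)^{1/4}$ |
| This paper | $\alpha>0$ | $\log B\le D^{O(1)}$ | $s^{1/2}$ | $(s/\log s)^{1/2}$ |
| This paper | $\alpha>0$ | $\log B\le D^{O(1)}$, $A\lesssim D/\log D$ | $s^{1/2}$ | $s^{1/2}$ |
| This paper | $\alpha>0$ | $A\lesssim\sqrt{\log D}$ | $s^{1/2}$ | $s^{1/2}$ |

The paper makes three contributions.

***i*) An upper bound with half the exponent.** The error is $O(D^{-2\alpha/d_0})$ in every $L^p$ with $p<\infty$, in the architecture of [1] and with weights polynomial in $D$ (Theorem 4.1).

***ii*) Stronger lower bounds.** Theorem 5.1 matches this rate in the regimes shown in Table 1 and improves the bound of [1] without any extra hypothesis. In particular, the VC-dimension is $O(D^4/\log D)$. The main tool is a new root count for exponential systems (Theorem 5.2).

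***iii*) An application to regression.** Least squares over Transformers with one active attention layer attains the minimax rate up to a logarithmic factor (Theorem 6.1).

## 2. Related Work

**Approximation upper bounds.** The scheme of quantization, contextual mapping and value mapping is due to Yun et al. [3]. It underlies [1], and we keep it. Lai and Sun [2] treat all $\alpha>0$ with $O(\varepsilon^{-d_0/\alpha})$ parameters and enlarged tokens.

For ReLU networks, the bit extraction of [4] gives the doubled exponent $2\alpha/d_0$ [5–8]; see [9] for residual networks. A Transformer inherits this exponent if its residual stream may be enlarged to hold the hidden layers of such a network, and [10] gives a general transfer with constant-factor parameter overhead. What Theorem 4.1 adds is that no extra coordinates are needed. As in [1], the network works inside the $d_0$ numbers that hold its input.

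**Approximation lower bounds.** The quartic VC-dimension bound for networks with exponentials is due to Karpinski and Macintyre [11]; see also [12, Theorem 8.14]. It is the tool used in [1], and Dooley et al. [13] use the same method to study the dependence on sequence length. Nearly tight bounds are known for hard attention [14], where Warren's theorem [15, 16] applies. Lower bounds for networks with bounded weights are obtained in [17] from Lipschitz estimates, which involve $\log B$; ours involves $\log\log B$. Passing from capacity bounds to $L^p$ lower bounds is known from [8, 18].

**Root counts for exponential systems.** Khovanskii's bound [19] contains the factor $2^{q(q-1)/2}$; see [20] for a recent exposition. A factor of the same form remains in the fewnomial bound of Bihan and Sottile [21] and in its refinement by Wang and Wang [22]. The latter improves the leading constant by using common zeros of the iterated Jacobians. We know of no earlier general bound with exponent $o(q^2)$.

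## 3. Preliminaries

**Notations.** Logarithms are natural. We write $|X|$ for the largest absolute entry of a matrix and $\|f\|_p$ for the $L^p$ norm of $|f|$ on the unit cube. Constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the fixed quantities $d,L,w,\alpha,K,p$. Dyadic rationals are given their terminating binary expansions.

**Target function space.** Let $d_0=dL$ and identify $\mathbb R^{d_0}$ with $\mathbb R^{d\times L}$. For $\alpha>0$ put $r=\lceil\alpha\rceil-1$. A scalar function on $[0,1]^{d\times L}$ is *$(\alpha,K)$-Hölder* if its derivatives of order at most $r$ are bounded by $K$ and those of order $r$ are $(\alpha-r)$-Hölder with constant $K$. The class $\mathcal H$ consists of the maps into $\mathbb R^{d\times L}$ whose entries are $(\alpha,K)$-Hölder.

**Transformer architecture.** A block is $\mathrm{FF}\circ\mathrm{Attn}$, where
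$$\mathrm{Attn}(X)=X+\sum_iW_O^iW_V^iX\,\sigma_S\big[(W_K^iX)^\top W_Q^iX\big],$$
$$\mathrm{FF}(X)=X+W_2\,\sigma_R[W_1X+b_1\mathbf 1^\top]+b_2\mathbf 1^\top .$$
Here $\sigma_S$ is the column-wise Softmax and $\sigma_R$ is the ReLU. The number of heads, the head size and the number of neurons are at most a fixed $w\ge4$. An attention layer is *active* if some $W_O^i\ne0$. A network applies its blocks to $X+E$, where $E$ is a positional encoding.

For $D\ge2$, $1\le A\le D$ and $3\le B\le\infty$, let $\mathcal T(D,A,B)$ be the class of networks with $D$ blocks, at most $A$ active attention layers, and all parameters bounded by $B$ in absolute value. The class of [1] is $\mathcal T(D,D,\infty)$. The networks constructed there lie in $\mathcal T(D,1,\infty)$.

**Problem setting.** We estimate
$$\mathcal E_p(D,A,B)=\sup_{f\in\mathcal H}\ \inf_{g\in\mathcal T(D,A,B)}\|f-g\|_p .$$

## 4. Approximation Error Upper Bound with Counting Circuits

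**Theorem 4.1 (Upper Bound).** *Let $\alpha>0$ and $1\le p<\infty$. Assume $d\ge2$ or $L\ge2\max\{1,\alpha\}$. Then*
$$\mathcal E_p(D,1,D^C)\le C\,D^{-2\alpha/d_0}.$$
*Thus $O(\varepsilon^{-d_0/(2\alpha)})$ blocks suffice for accuracy $\varepsilon$. The networks use one head of size one and at most four neurons per layer.*

*In the remaining case, $d=1$ and $L<2\max\{1,\alpha\}$, the same holds if an input embedding appends one zero row and an output embedding removes it.*

*Proof sketch.* **Step 1.** Each token is replaced by an integer listing its position and its leading binary digits. **Step 2.** One uniform attention head passes all these digits to every token. **Step 3.** The values of $f$ at resolution $2^{-\ell}$ are computed from the digits by a circuit of size $O(2^{\ell d_0/2})$. The circuit runs inside a single real coordinate, one digit per layer. Appendix A gives the full proof.

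Fix an integer $\ell\ge1$ and put
$$S=2^{\ell d_0/2},\qquad \nu=\lceil\ell\max\{1,\alpha\}\rceil,\qquad\kappa=\lceil p\alpha\ell\rceil .$$
Let $\tilde X$ be $X$ with each entry truncated to $\nu$ binary digits. Let $\Omega$ be the set of $X\in[0,1)^{d\times L}$ in which every entry has a zero among its digits $\nu+1,\dots,\nu+\kappa$. The complement of $\Omega$ in the cube has measure at most $d_02^{-\kappa}$.

### 4.1 Approximation for Hölder Class by Counting Circuits

**Definition 4.2 (Counting Circuit).** A counting circuit is a sequence of nonnegative integer *gates* $v_1,\dots,v_n$ with prescribed *lengths* $s_1,\dots,s_n\ge1$. The gate $v_1$ is the input and $v_n$ is the output. Each gate after the first is a fixed linear combination, with nonnegative integer coefficients, of binary digits $b$ of earlier gates and of their negations $1-b$. We require $v_g<2^{s_g}$ on every admissible input. The *size* is $\sum_gs_g$.

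The size counts digits and ignores the number of terms in a gate. A circuit of size $S$ can therefore store about $S^2$ bits in its coefficients.

**Lemma 4.3 (Circuit for a Hölder Function).** *There are integers $\mu=O(\ell)$ and $C_0=O(1)$ with the following property. For each $(\alpha,K)$-Hölder $\varphi$, a counting circuit of size $O(S)$ and gate lengths $O(\ell)$ computes from the digits of $\tilde X$ an integer $V$ such that*
$$|2^{-\mu}V-C_0-\varphi(X)|\le C2^{-\alpha\ell}\qquad(X\in\Omega).$$

### 4.2 Evaluation of Counting Circuits by Standard Transformers

**Lemma 4.4 (Scalar Simulation).** *A counting circuit of size $\Sigma$ and gate lengths at most $s$ can be evaluated exactly on one row by $O(\Sigma)$ feed-forward layers with three neurons and weights $2^{O(s)}$. The other rows are unchanged.*

A *module* will mean a composition of $O(S)$ feed-forward layers with at most four neurons each and weights $2^{O(\ell)}$.

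**Lemma 4.5 (Quantization Module).** *Assume $d\ge2$ or $L\ge2\max\{1,\alpha\}$. There are an encoding $E$ and a module that, for $X\in\Omega$, turn column $k$ of $X+E$ into $(I_k,0,\dots,0)^\top$. The integer $I_k$ has $O(\ell)$ binary digits. They list, in a fixed order, the digits of $k-1$ and of column $k$ of $\tilde X$.*

**Lemma 4.6 (Contextual Mapping).** *A module followed by one attention head replaces each $I_k$ by a nonnegative integer $J_k$ with $O(\ell)$ binary digits, among which $k$ and all of $I_1,\dots,I_L$ appear at fixed positions.*

### 4.3 Novelty of the Construction

Several ingredients are borrowed. The multiscale polynomial expansion follows Siegel [8]. Table lookup with a square-root number of unbounded fan-in gates is classical in circuit complexity [23]. Storing the digits of one coordinate in another appears in [24], and summing token codes by uniform attention appears in [25]. The additional ingredient is Lemma 4.4, a form of bit extraction that keeps the address, the stored bits and all intermediate results in one real number.

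## 5. Approximation Lower Bound with a Subquadratic Root Count

**Theorem 5.1 (Lower Bound).** *For all $\alpha>0$, $d,L\ge1$ and $1\le p\le\infty$,*
$$\mathcal E_p(D,A,B)\ge c\,\Gamma^{-\alpha/d_0},\qquad \Gamma=D^2+\min\Big\{\frac{D^2A^2}{\log D},\ DA\log(D\log B)\Big\}.$$
*In particular, without restrictions on $A$ and $B$, accuracy $\varepsilon\le1/2$ requires $D\gtrsim\varepsilon^{-d_0/(4\alpha)}\log^{1/4}(1/\varepsilon)$.*

The first term of the minimum comes from the next theorem. A solution of a square system is *nondegenerate* if the Jacobian matrix is invertible there.

**Theorem 5.2 (Root Count).** *Let $2\le q\le n$ and $\beta\ge1$. Let $P_1,\dots,P_n$ be real polynomials of degree at most $\beta$ in $n+q$ variables. The system*
$$P_i(x_1,\dots,x_n,e^{x_1},\dots,e^{x_q})=0\qquad(1\le i\le n)$$
*has at most $(n\beta)^{Cn}\exp(Cq^2/\log q)$ nondegenerate solutions in $\mathbb R^n$, where $C$ is an absolute constant.*

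*Proof sketch.* Khovanskii's argument trades the $q$ exponentials for $q$ iterated Jacobians. Their degree bounds double at each step, which produces $2^{q(q-1)/2}$. We keep his system and count its solutions differently. In suitable coordinates, one step turns a derivative of weight $h$ into a polynomial of weight about $h+1$ in the derivatives of the preceding Jacobian. This is close to a doubling only when $h$ is small. We introduce the $e^{O(R)}$ derivatives of weight below $R$ at each step as new unknowns. Weighted degrees then grow by only $(1+1/R)^2$ per step, and we take $R\asymp\log q$. See Appendix B.1.

For a class $\mathcal G$ of real functions, let $\Pi(\mathcal G,M)$ be the largest number of vectors $(\mathbf 1[g(X_i)>\tau_i])_{i\le M}$, $g\in\mathcal G$, over all choices of points $X_i$ in the cube and thresholds $\tau_i$. Write $\mathcal T_{11}$ for the class of $(1,1)$ entries of networks in $\mathcal T$.

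**Proposition 5.3 (Arbitrary Weights).**
$$\log\Pi(\mathcal T_{11}(D,A,\infty),M)\lesssim D\log M+D^2+D^2A^2/\log D .$$
*Hence the VC-dimension and pseudo-dimension of this class are $O(D^2+D^2A^2/\log D)$.*

**Proposition 5.4 (Bounded Weights).** *Let $B<\infty$, $0<\eta<1$ and $T=D^2\log B+\log(1/\eta)$. There is a class $\mathcal G$ of Borel functions such that each member of $\mathcal T_{11}(D,A,B)$ is uniformly within $\eta$ of a member of $\mathcal G$, and*
$$\log\Pi(\mathcal G,M)\lesssim D\log M+D^2+DA\log T .$$

Theorem 5.1 follows by averaging over translates of a grid (Appendix B.4). This averaging also replaces a step of [1] that passes from an $L^2$ bound to an $L^\infty$ bound, which is not valid in general.

**Corollary 5.5 (Optimal Rate).** *Let $1\le p<\infty$, assume $d\ge2$ or $L\ge2\max\{1,\alpha\}$, and let $B\ge D^C$ with $C$ as in Theorem 4.1. Then*
$$\mathcal E_p(D,A,B)\asymp D^{-2\alpha/d_0}$$
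*in each of the following cases:*

1. *$A\lesssim\sqrt{\log D}$, with $B=\infty$ allowed;*
2. *$A\lesssim D/\log D$ and $\log B\le D^{O(1)}$.*

*If $A=D$ and $\log B\le D^{O(1)}$, then $(D^2\log D)^{-\alpha/d_0}\lesssim\mathcal E_p\lesssim D^{-2\alpha/d_0}$.*

*Proof.* We have $\Gamma\lesssim D^2$ in cases 1 and 2, and $\Gamma\lesssim D^2\log D$ in the last case. Apply Theorems 4.1 and 5.1. ∎

**Tightness analysis.** For $\mathcal T(D,D,\infty)$ we do not close the gap. We prove
$$(D^4/\log D)^{-\alpha/d_0}\lesssim\mathcal E_p(D,D,\infty)\lesssim D^{-2\alpha/d_0}.$$
Theorem 5.1 does limit how the upper bound could be improved. A rate $D^{-(2+\gamma)\alpha/d_0}$ with $\gamma>0$ would require both $A\gtrsim D^{\gamma/2}$ active layers and weights as large as $\exp\exp(cD^\gamma)$.

## 6. Application to a Regression Task

Let $(X_i,Y_i)_{i\le N}$ be independent copies of $(X,Y)$. Assume that $|Y|\le K$, that $X$ has a bounded density on the cube, and that $f^*(x)=\mathbb E[Y\mid X=x]$ is $(\alpha,K)$-Hölder. Let $\mathcal F_D$ be $\mathcal T_{11}(D,1,\infty)$ with values truncated to $[-K,K]$. Let $\hat f\in\mathcal F_D$ be a measurable estimator that minimizes the empirical mean squared error up to $\tau$.

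**Theorem 6.1 (Excess Risk).** *Assume $d\ge2$ or $L\ge2\max\{1,\alpha\}$, and take $D\asymp(N/\log N)^{d_0/(4\alpha+2d_0)}$. Then*
$$\mathbb E\,|\hat f(X)-f^*(X)|^2\le C\Big(\frac{\log N}{N}\Big)^{2\alpha/(2\alpha+d_0)}+2\tau,$$
*where $C$ also depends on the density bound.*

The exponent is the minimax one [26]. The exponent obtained in [1], over the larger class with all attention layers available, is $\alpha/(2d_0+\alpha)$. Lai and Sun [2] reach the minimax exponent with $O(N^{d_0/(2\alpha+d_0)})$ parameters. Theorem 6.1 uses less than the square root of that order.

## 7. Conclusion

Standard fixed-width Transformers approximate the Hölder class with $O(\varepsilon^{-d_0/(2\alpha)})$ blocks. This exponent can be beaten only by networks that have both polynomially many active attention layers and doubly exponential weights. To exclude that possibility, it would suffice to replace $q^2/\log q$ by $q^{1+o(1)}$ in Theorem 5.2. The rest of the lower-bound proof would apply unchanged.

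## Appendix A. Approximation Error Upper Bound

**Roadmap.** Section A.1 builds the circuit and A.2 evaluates it in one coordinate. Section A.3 prepares its input, and A.4 assembles the network.

A *switch* is a continuous piecewise affine function $\phi$ of one coordinate with at most two breakpoints $a<a'$. The difference $\phi(t)-t$ is a linear combination of $1$, $\sigma_R(a-t)$, $\sigma_R(t-a)$ and $\sigma_R(t-a')$. So one residual layer with three neurons applies any switch to a chosen row. Affine maps and clipping are switches.

### A.1 Proof of Lemma 4.3

*Boolean operations.* Negations are free, and the constant $1$ is $b+(1-b)$. The conjunction of $b$ and $b'$ is the leading digit of the gate $b+b'$ of length two. Hence a Boolean circuit with fan-in two becomes a counting circuit of proportional size.

*Tables.* Any function $\Theta$ from $n$ bits to one bit has a counting circuit of size $O(2^{n/2})$. Split the argument into halves $(x,y)$. Compute all indicators $\mathbf 1[x=a]$ and $\mathbf 1[y=b]$ by two binary trees of conjunctions, with $O(2^{n/2})$ gates in total. For each $b$, the gate
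$$t_b=\sum_a\Theta(a,b)\,\mathbf 1[x=a]$$
has length one. So does the gate $\sum_b(t_b\wedge\mathbf 1[y=b])$, which equals $\Theta(x,y)$.

*Multiscale expansion.* Put $\delta_j=2^{-\lceil\alpha j\rceil}$ and $\varphi_{-1}=0$. Let $Q$ be a half-open dyadic cube of side $2^{-j}$ with lower corner $x_Q$, and write $\xi=2^j(x-x_Q)$. The Taylor polynomial $T_Q$ of $\varphi$ at $x_Q$, of degree $r$, satisfies $|\varphi-T_Q|\le C\delta_j$ on $Q$. Expand $(T_Q-\varphi_{j-1})/\delta_j$ in powers of $\xi$ and round the coefficients to nearest integers $a_{Q,\mathbf n}$. Define
$$\varphi_j=\varphi_{j-1}+\delta_j\sum_{|\mathbf n|\le r}a_{Q,\mathbf n}\,\xi^{\mathbf n}\qquad\text{on }Q.$$
The rounding error is at most $C\delta_j$, so $|\varphi-\varphi_j|\le C\delta_j$ with $C$ independent of $j$. It follows that $|T_Q-\varphi_{j-1}|\le C\delta_j$ on $Q$. Equivalence of norms on polynomials of degree at most $r$ now gives $|a_{Q,\mathbf n}|\le C$.

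*The circuit.* At level $j\le\ell$, the coefficients for the cube containing $\tilde X$ take $O(1)$ bits and depend on $jd_0$ input digits. All the tables together have size
$$O\Big(\sum_{j\le\ell}2^{jd_0/2}\Big)=O(S).$$
The number $\varphi_\ell(\tilde X)$ is a multiple of $2^{-\mu}$, where $\mu=\lceil\alpha\ell\rceil+r\nu$. Its absolute value is at most some integer $C_0=O(1)$. Put $V=2^\mu(\varphi_\ell(\tilde X)+C_0)$.

The digits of $V$ are obtained from the table outputs and the input digits by $O(\ell)$ additions and multiplications of signed $O(\ell)$-digit integers. This takes $O(\ell^3)=O(S)$ Boolean gates. A last gate of length $O(\ell)$ assembles $V$. Finally,
$$|\varphi(X)-\varphi_\ell(\tilde X)|\le C2^{-\nu\min\{1,\alpha\}}+C\delta_\ell\le C2^{-\alpha\ell}.\qquad∎$$

### A.2 Proof of Lemma 4.4

Delete from $v_g$ every term whose coefficient is at least $2^{s_g}$. Such a term vanishes on admissible inputs.

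Write each $v_g$ with $s_g+1$ digits, so that it begins with a zero, and concatenate these strings into $b_1b_2\cdots$. Put $T_g=\sum_{g'\le g}(s_{g'}+1)$ and $T_0=0$. Let $v_g^{(t)}$ be the sum of the terms of $v_g$ that involve $b_1,\dots,b_{t-1}$, with the convention $v_1^{(t)}=v_1$. Then $0\le v_g^{(t)}\le v_g$, and $v_g^{(t)}=v_g$ once $t>T_{g-1}$. Consequently the sum
$$Z_t=\sum_g2^{-T_g}v_g^{(t)}$$
involves no carries between gates, and its first $t$ binary digits are $b_1,\dots,b_t$.

Let $z_t$ be the fractional part of $2^{t-1}Z_t$. Then
$$z_{t+1}=2z_t-b_t+\lambda_t(b_t),\qquad\lambda_t(b_t)=2^t(Z_{t+1}-Z_t).$$
The number $\lambda_t(b_t)$ depends only on $t$ and $b_t$. It lies in $[0,1]$, because it is at most $\sum_{g:\,T_{g-1}\ge t}2^{t-T_{g-1}-1}$.

If $b_t=1$, then $z_t\ge1/2$. If $b_t=0$, then one of the next $s+1$ digits of $Z_t$ is also zero, so $z_t\le1/2-2^{-s-2}$. The map $z_t\mapsto z_{t+1}$ is therefore realized by a switch with these two breakpoints and slopes $2^{O(s)}$.

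We have $z_1=2^{-T_1}v_1$, and $z_t=2^{-s_n-1}v_n$ for $t=T_{n-1}+1$. Thus $T_{n-1}\le2\Sigma$ switches and two rescalings carry $v_1$ to $v_n$. ∎

### A.3 Quantization and Contextual Mapping

**Proof of Lemma 4.5.** Let $E_{1k}=k-1$, with all other entries of $E$ zero.

*Case $d\ge2$.* Put $\lambda=\lceil\log_2L\rceil$ and multiply row 1 by $2^{-\lambda}$. In column $k$, that row now starts with the $\lambda$ digits of $k-1$, followed by the digits of $X_{1k}$.

Let $\chi$ equal $0$ on $(-\infty,\frac12-2^{-2\nu-\lambda-\kappa}]$, equal $1$ on $[\frac12,\infty)$, and be affine in between. A *transfer from row $i$ to row $j$* is the map
$$(x_i,x_j)\mapsto\big(2x_i-\chi(x_i),\ \tfrac12(x_j+\chi(x_i))\big).$$
On nonnegative inputs this is one residual layer. Its four neurons are $\sigma_R(x_i)$, $\sigma_R(x_j)$ and two for $\chi$.

Suppose that $x_i,x_j\in[0,1)$ and that $x_i$ has a zero among its digits $2,\dots,2\nu+\lambda+\kappa$. Then $\chi(x_i)$ is the first digit of $x_i$. The transfer removes that digit from $x_i$ and places it in front of the digits of $x_j$.

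Now perform the following operations.

1. Transfer $\nu+\lambda$ digits from row 1 to row 2, then set row 1 to zero.
2. Transfer $2\nu+\lambda$ digits from row 2 to row 1.
3. Transfer $\nu$ digits from each row $i\ge3$ to row 1.
4. Set rows $2,\dots,d$ to zero and multiply row 1 by $2^{d\nu+\lambda}$.

At each transfer, the source row still contains the digits $\nu+1,\dots,\nu+\kappa$ of its original entry, at positions between $2$ and $2\nu+\lambda+\kappa$. One of them is zero because $X\in\Omega$. So every transfer is exact, and $O(\ell)$ layers give the required column.

*Case $d=1$.* For each $a\in2^{-\nu}\mathbb Z\cap[0,L)$, apply the quantization layer of [1]:
$$t\mapsto t-\sigma_R(t-a)+2^\kappa\sigma_R(t-a-2^{-\nu}+2^{-\nu-\kappa})-(2^\kappa-1)\sigma_R(t-a-2^{-\nu}).$$
It sends $[a,a+2^{-\nu}-2^{-\nu-\kappa}]$ to $a$ and fixes every point outside $(a,a+2^{-\nu})$. A final multiplication by $2^\nu$ gives $I_k=2^\nu(k-1+\tilde X_{1k})$. The number of layers is $L2^\nu+1=O(S)$, because $d_0=L\ge2\max\{1,\alpha\}$. ∎

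**Proof of Lemma 4.6.** Let $\Lambda=2^{O(\ell)}$ be a power of two exceeding $L^2$ and all possible values of $I_k$. Since $I_k$ contains the digits of $k-1$, one counting circuit of size $O(\ell)$ computes $u_k=k+\Lambda^kI_k$ from $I_k$, for every $k$. Lemma 4.4 turns this circuit into a module.

Now use a head with $W_K=W_Q=0$, $W_V=e_1^\top$ and $W_O=L\Lambda^{L+1}e_1$. All its Softmax weights equal $1/L$, so row 1 becomes
$$J_k=u_k+\Lambda^{L+1}\sum_{l=1}^Lu_l .$$
We have $u_k<\Lambda^{L+1}$ and $\sum_ll<\Lambda$. Hence, in base $\Lambda$, digit $0$ of $J_k$ is $k$ and digit $L+1+l$ is $I_l$. ∎

### A.4 Value Mapping and Proof of Theorem 4.1

Apply Lemmas 4.5 and 4.6, and copy $J_k$ into all $d$ rows with one neuron. For row $i$, take the circuits of Lemma 4.3 for $f_{i1},\dots,f_{iL}$, reading the digits of $\tilde X$ from $J_k$. Select the $k$-th result with $O(\ell)$ further gates. Evaluate this circuit on row $i$ by Lemma 4.4, apply $V\mapsto2^{-\mu}V-C_0$, and clip to $[-K,K]$. Treat the rows one after another.

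The resulting network $g$ has at most $C_1S$ blocks, one active head, and weights $2^{O(\ell)}$. It satisfies $|f-g|\le C2^{-\alpha\ell}$ on $\Omega$ and $|f-g|\le2K$ everywhere. Therefore
$$\|f-g\|_p^p\le C2^{-p\alpha\ell}+(2K)^pd_02^{-\kappa}\le C2^{-p\alpha\ell}.$$
Take the largest $\ell$ with $C_12^{\ell d_0/2}\le D$ and pad with identity blocks. Then $2^{-\alpha\ell}\lesssim D^{-2\alpha/d_0}$, and the weights are at most $D^C$. If no such $\ell\ge1$ exists, then $D$ is bounded and the identity network suffices.

For the last assertion of the theorem, the appended zero row satisfies the digit condition in the definition of $\Omega$. So the case $d\ge2$ of Lemma 4.5 applies. The circuits ignore the extra digits, and their size is still $O(S)$. ∎

## Appendix B. Approximation Error Lower Bound

**Roadmap.** Section B.1 proves the root count, with notation local to that section. Sections B.2 and B.3 count sign patterns. Section B.4 converts these counts into an error bound.

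### B.1 Proof of Theorem 5.2

We use Bézout's inequality: a square system of complex polynomials has at most as many isolated zeros as the product of its degrees. It has the following standard weighted form.

**Lemma B.1.** *Give $s$ variables positive rational weights $w_1,\dots,w_s$. If $s$ polynomials have weighted degrees at most the positive rationals $d_1,\dots,d_s$, then they have at most $\prod d_i/\prod w_i$ isolated common zeros in $\mathbb C^s$.*

*Proof.* Scale so that all $w_i$ and $d_i$ are integers. Choose $b_i$ different from the $i$-th coordinate of every isolated zero, and substitute $x_i=b_i+\xi_i^{w_i}$. The new polynomials have ordinary degrees at most $d_i$. Each isolated zero lifts to $\prod w_i$ isolated zeros. ∎

Fix $N\ge1$ nondegenerate solutions of the system in Theorem 5.2. We bound $N$.

**Step 1. Khovanskii's reduction.** Put $k=n+1$ and $m=k+q$. On $\mathbb R^m$ use the coordinates $t=(x_0,\dots,x_n,c_1,\dots,c_q)$, numbered $t_1,\dots,t_m$. Let
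$$y_i=e^{x_i+c_i},\qquad v=(x_0,\dots,x_n,y_1,\dots,y_q).$$
The map $t\mapsto v$ is a diffeomorphism onto $\mathbb R^k\times(0,\infty)^q$. Each $\partial_l=\partial/\partial t_l$ maps $\mathbb R[v]$ to itself without raising degrees.

For a large constant $r_0$, define the following polynomials in $v$:
$$G_1=\Big(r_0-\sum_iv_i^2\Big)y_1\cdots y_q,\qquad G_{i+1}=P_i\quad(1\le i\le n),$$
$$G_{j+1}=\det(\partial_lG_i)_{i,l\le j}\quad(k\le j<m).$$
For $a_1>0$, the set $\{t:G_1=a_1\}$ is compact. Indeed, on this set $v$ is bounded and $y_1\cdots y_q\ge a_1/r_0$.

*Claim.* For each $j=k,\dots,m$ there is $a\in\mathbb R^j$ with $a_1>0$ such that $(G_1,\dots,G_j)=a$ has at least $N$ nondegenerate solutions on $\mathbb R^j\times\{0\}$.

By the inverse function theorem, the set of such $a$ is open. For $j=k$, take $a=(a_1,0,\dots,0)$ with $a_1$ small. At each of the $N$ solutions, solve $G_1=a_1$ for $x_0>0$. The Jacobian is block triangular and invertible.

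Suppose the claim holds for some $j<m$. By Sard's theorem we may take $a$ to be a regular value of $(G_1,\dots,G_j)$ on both $\mathbb R^j\times\{0\}$ and $\mathbb R^{j+1}\times\{0\}$. Its preimage in the second space is a finite union of smooth circles. They meet $\{t_{j+1}=0\}$ transversally, in at least $N$ points.

The signed maximal minors of the Jacobian form a nowhere vanishing tangent field on these circles, and its last component is $\pm G_{j+1}$. So $G_{j+1}$ has opposite signs at consecutive crossings. This gives at least $N$ disjoint open arcs on which $G_{j+1}$ takes every sufficiently small value. Let $a_{j+1}$ be a small regular value of $G_{j+1}$ on the circles. The claim follows for $j+1$.

For $j=m$, perturb $a$ so that every $a_i\ne0$. Then
$$\mathcal Z=\{v\in\mathbb C^m:G_i(v)=a_i,\ 1\le i\le m\}$$
has at least $N$ isolated points. Applying Bézout's inequality here would give Khovanskii's factor. The remaining steps count these points more efficiently.

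**Step 2. A homogeneous recursion for derivatives.** For $k\le j<m$ write $u_j=G_{j+1}$. Where $u_j\ne0$, the functions $G_1,\dots,G_j,t_{j+1},\dots,t_m$ are local coordinates. In these coordinates, the partial derivative with respect to $t_l$, $l>j$, is
$$\nabla_l^jF=\frac1{u_j}\det\frac{\partial(G_1,\dots,G_j,F)}{\partial(t_1,\dots,t_j,t_l)} .$$
For fixed $j$ these operators commute. For a nonzero multi-index $\gamma=(\gamma_l)_{j<l\le m}$, put
$$z_{j,\gamma}=(\nabla^j)^\gamma u_j\in\mathbb R[v,1/u_j],\qquad p_j=z_{j,e_{j+1}} .$$
For $j\le m-2$ and $l>j+1$ we have
$$u_{j+1}=u_jp_j,\qquad\nabla_l^{j+1}=\nabla_l^j-\frac{z_{j,e_l}}{p_j}\nabla_{j+1}^j,\qquad\nabla_l^{j+1}u_j=0.\tag{1}$$
The first identity is the definition of $G_{j+2}$. The other two are checked on the coordinates $G_1,\dots,G_{j+1},t_{j+2},\dots,t_m$. These identities and their consequences below are identities of rational functions of $v$. They therefore hold at complex points where $u_ju_{j+1}\ne0$.

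Fix an integer $R\ge1$, put $\rho=1+1/R$, and define
$$h_j(\gamma)=\sum_{l>j}\gamma_l\,\rho^{\,l-j-1}-1 .$$
Then $h_j(e_{j+1})=0$, while $h_j(\gamma)\ge1/R$ for every other nonzero $\gamma$. Assign weight $h_j(\mu)$ to the symbol $z_{j,\mu}$, so that $p_j$ and $p_j^{-1}$ have weight zero. By (1),
$$\nabla_l^{j+1}z_{j,\mu}=z_{j,\mu+e_l}-p_j^{-1}z_{j,e_l}\,z_{j,\mu+e_{j+1}} .$$
Both terms have weight $h_j(\mu)+\rho^{l-j-1}$. By the Leibniz rule, $\nabla_l^{j+1}$ raises the weight of any monomial in the $z_{j,\mu}$ and $p_j^{-1}$ by exactly $\rho^{l-j-1}$. Since $z_{j+1,\gamma}=u_j(\nabla^{j+1})^\gamma p_j$, we obtain
$$z_{j+1,\gamma}=u_j\,\Phi_{j,\gamma},\tag{2}$$
where $\Phi_{j,\gamma}$ is a polynomial in the $z_{j,\mu}$ and $p_j^{-1}$, homogeneous of weight
$$\sum_{l>j+1}\gamma_l\,\rho^{\,l-j-1}=\rho\,\big(h_{j+1}(\gamma)+1\big).\tag{3}$$

**Step 3. Derivatives of small weight become unknowns.** Call a pair $(j,\gamma)$ *light* if $k<j\le m-2$ and $0<h_j(\gamma)<R$. Introduce an unknown $\zeta_{j,\gamma}$ for each light pair. Put $\delta=n\beta+q+2$ and $\vartheta_j=\rho^{2(j-k)}$. Give the unknowns the weights
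$$\operatorname{wt}(v_i)=\frac1{3\delta(R+1)},\qquad\operatorname{wt}(\zeta_{j,\gamma})=\vartheta_j\,h_j(\gamma),$$
and write $\operatorname{wdeg}$ for weighted degree in $\mathbb R[v,\zeta]$.

We define polynomials $F_{j,\gamma}$ and $\hat z_{j,\gamma}$ in $\mathbb R[v,\zeta]$ for $k\le j\le m-2$, by induction on $j$.

All $k\times k$ minors of the Jacobian of $G_1,\dots,G_k$ have degree at most $\delta$. So $\nabla_l^k$, applied to a polynomial in $v$ and $1/u_k$, raises its degree in $v$ by at most $2\delta$. Hence $z_{k,\gamma}$ is a polynomial in $v$ and $1/u_k$ whose degree in $v$ is at most
$$3\delta\sum_l\gamma_l\le3\delta\,(h_k(\gamma)+1).$$
Replace $1/u_k$ by $1/a_{k+1}$ in this expression and call the result $F_{k,\gamma}$. Then
$$\operatorname{wdeg}F_{k,\gamma}\le\frac{h_k(\gamma)+1}{R+1}.\tag{4}$$

Given the $F_{j,\gamma}$, put
$$\hat z_{j,\gamma}=\begin{cases}a_{j+2}/a_{j+1}&\text{if }\gamma=e_{j+1},\\ \zeta_{j,\gamma}&\text{if }(j,\gamma)\text{ is light},\\ F_{j,\gamma}&\text{otherwise.}\end{cases}$$
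If $j<m-2$, let $F_{j+1,\gamma}$ be $a_{j+1}\Phi_{j,\gamma}$ with each $z_{j,\mu}$ replaced by $\hat z_{j,\mu}$. This is a polynomial, because $p_j$ is replaced by a nonzero constant.

We claim that
$$\operatorname{wdeg}\hat z_{j,\gamma}\le\vartheta_jh_j(\gamma),\qquad\operatorname{wdeg}F_{j+1,\gamma}\le\vartheta_j\,\rho\,\big(h_{j+1}(\gamma)+1\big).\tag{5}$$
At each level, the first inequality implies the second by (3). The first is immediate when $\gamma=e_{j+1}$ or $(j,\gamma)$ is light. Two cases remain.

- If $j=k$, it follows from (4) and $h_k(\gamma)\ge1/R$.
- If $j>k$ and $h_j(\gamma)\ge R$, then $h_j(\gamma)+1\le\rho h_j(\gamma)$. The second inequality at the previous level gives $\operatorname{wdeg}F_{j,\gamma}\le\vartheta_{j-1}\rho^2h_j(\gamma)=\vartheta_jh_j(\gamma)$.

This proves (5).

**Step 4. An equivalent system.** Consider the equations
$$\begin{aligned}&\text{(a)}\quad G_i(v)=a_i&&(1\le i\le k+1),\\&\text{(b)}\quad F_{j,e_{j+1}}=a_{j+2}/a_{j+1}&&(k\le j\le m-2),\\&\text{(c)}\quad F_{j,\gamma}=\zeta_{j,\gamma}&&((j,\gamma)\text{ light}).\end{aligned}$$
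Groups (a) and (b) contain $m$ equations in total, so the system is square. Groups (b) and (c) say exactly that $\hat z_{j,\gamma}=F_{j,\gamma}$ for all $j$ and $\gamma$.

Let $(v,\zeta)$ be a complex solution. We show by induction that
$$u_j(v)=a_{j+1}\quad\text{and}\quad F_{j,\gamma}(v,\zeta)=z_{j,\gamma}(v)\ \text{ for all }\gamma .$$
For $j=k$ this follows from (a). Suppose it holds for $j$. Then (b) gives $p_j(v)=a_{j+2}/a_{j+1}$, so $u_{j+1}(v)=a_{j+2}$ by (1). If $j<m-2$, then (2) gives $F_{j+1,\gamma}(v,\zeta)=z_{j+1,\gamma}(v)$.

It follows that $v\in\mathcal Z$ and $\zeta_{j,\gamma}=z_{j,\gamma}(v)$. Conversely, for $v\in\mathcal Z$, identities (1) and (2) show level by level that these values of $\zeta$ solve (a)–(c). The solution set is thus the graph of a continuous map on $\mathcal Z$. It has at least $N$ isolated points.

**Step 5. Counting.** Apply Lemma B.1 to (a)–(c).

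- The variables $v$ contribute the factor $(3\delta(R+1))^m$.
- Each equation in (a) has weighted degree at most $1$.
- By (4) and (5), equation $j$ in (b) has weighted degree at most $\vartheta_j$. The product of these numbers is at most $\rho^{q^2}\le e^{q^2/R}$.
- By (5), an equation in (c) has weighted degree at most $\vartheta_j(h_j(\gamma)+1)$. Dividing by the weight of its unknown leaves at most $1+1/h_j(\gamma)\le R+1$.

It remains to count light pairs. We use $\rho^i\ge1+i/R$, together with $(1-s)^{-1}\le e^{2s}$ for $0\le s\le1/e$. At a given level, the number of light pairs is at most
$$\sum_\gamma e^{R-h_j(\gamma)}\le e^{R+1}\prod_{i\ge0}\big(1-e^{-\rho^i}\big)^{-1}\le e^{R+1}\exp\Big(2\sum_{i\ge0}e^{-1-i/R}\Big)\le e^{2R+2}.$$
There are at most $q$ levels. Therefore
$$\log N\le m\log\big(3\delta(R+1)\big)+\frac{q^2}R+q\,e^{2R+2}\log(R+1).$$
Take $R=\lceil\frac14\log q\rceil$, so that $e^{2R+2}\le e^4\sqrt q$. The first term is $O(n\log(n\beta))$, and the other two are $O(q^2/\log q)$. ∎

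### B.2 Proof of Proposition 5.3

The next lemma is a version of the reduction used in [11, 15].

**Lemma B.2.** *Let $F_1,\dots,F_s$ be smooth functions on $\mathbb R^\omega$. For $I\subseteq\{1,\dots,s\}$ and $\lambda\in\mathbb R^I$, put*
$$\Psi_I(\theta,\lambda)=\Big(\theta-\sum_{i\in I}\lambda_i\nabla F_i(\theta),\ (F_i(\theta))_{i\in I}\Big).$$
*Suppose that whenever $|I|\le\omega$, each system $\Psi_I=\mathrm{const}$ has at most $\mathcal N$ nondegenerate solutions. Then $(\mathbf 1[F_i(\theta)>0])_{i\le s}$ takes at most $(2s+1)^\omega\mathcal N$ values.*

*Proof.* Choose one point $\theta$ for each pattern that occurs. Let $\tau>0$ be such that all positive values of the $F_i$ at these points exceed $2\tau$.

By Sard's theorem, we can choose $a_i^0\in(0,\tau)$, $a_i^1\in(\tau,2\tau)$ and $z\in\mathbb R^\omega$ with the following property. For every $I$ and every $\pi\in\{0,1\}^I$, the vector $a^\pi=(a_i^{\pi_i})_{i\in I}$ is a regular value of $(F_i)_{i\in I}$, and $(z,a^\pi)$ is a regular value of $\Psi_I$.

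To each occurring pattern $\pi$ attach the set
$$\{\theta:\ F_i\ge a_i^1\text{ if }\pi_i=1,\quad F_i\le a_i^0\text{ if }\pi_i=0\}.$$
These sets are closed, nonempty and pairwise disjoint. In each, take a point nearest to $z$, and let $I$ index the constraints that hold there with equality. Their gradients are independent, so $|I|\le\omega$. Lagrange's rule gives a solution of $\Psi_I=(z,a^{\pi|_I})$, and this solution is nondegenerate. Different patterns give different points, and there are at most $(2s+1)^\omega$ pairs $(I,\pi|_I)$. ∎

**Removing the ReLUs.** Fix $A$ positions outside which attention is inactive. There are at most $2^D$ choices. The network has a parameter vector $\theta\in\mathbb R^\omega$ with $D\le\omega\le CD$, and it evaluates $O(D)$ ReLUs on each input.

For each $X_i$, consider every way of replacing each of these ReLUs by zero or by the identity. For each replacement, record all pre-activations, and the output minus $\tau_i$. This gives at most $M2^{CD}$ smooth functions of $\theta$. Knowing which of them are positive determines the true activation pattern at each $X_i$, layer by layer. It therefore determines whether each true output exceeds $\tau_i$.

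**Reduction to Theorem 5.2.** Let $F$ be one of these smooth functions. At each of the $A$ attention layers, introduce auxiliary variables for the entries of the layer's input, for its scores $u$, and for the reciprocals of its Softmax denominators. There are $O(A)$ such variables. In their natural order, each variable $y$ is defined by an equation of one of the forms
$$y=Q\qquad\text{or}\qquad y\sum_le^{u_l}=1.$$
Here $Q$ is a polynomial in $\theta$, earlier auxiliary variables and exponentials of earlier scores. Its degree is $O(D)$, since a feed-forward layer with fixed activations raises degrees by at most two. The function $F$ is a polynomial of the same kind.

The $\theta$-derivatives of all auxiliary variables are again polynomials in these quantities. For equations of the first form this is the chain rule. For the second form, use $\partial y=-y^2\sum_le^{u_l}\partial u_l$. Each new variable raises the maximal degree of these derivatives by $O(D)$. So $\nabla F$ is a polynomial of degree $O(D^2)$.

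Now adjoin to $\Psi_I=\mathrm{const}$ the auxiliary variables and equations of each $F_i$, $i\in I$. The Jacobian of the auxiliary equations in the auxiliary variables is triangular with nonzero diagonal. Its Schur complement in the full Jacobian is the Jacobian of $\Psi_I$. Hence nondegenerate solutions remain nondegenerate.

The enlarged system has $n$ unknowns with $D\le n\le CDA$, and degree $O(D^2)$. Theorem 5.2 with $q=n$ gives
$$\log\mathcal N\lesssim DA\log D+\frac{D^2A^2}{\log D}\lesssim\frac{D^2A^2}{\log D}.$$
Lemma B.2 now yields the stated bound on $\log\Pi$. Finally, if $\Pi=2^M$, then $M\lesssim D\sqrt M+D^2+D^2A^2/\log D$. This gives the dimension bound. ∎

### B.3 Proof of Proposition 5.4

**A rational substitute for Softmax.** Let $T'=\lceil C_2T\rceil$ for a large constant $C_2$. For $t\le0$, define
$$\phi(t)=\sum_{j=0}^{8T'}\frac{t^j}{j!}\quad\text{if }t\ge-T',\qquad\phi(t)=0\quad\text{if }t<-T'.$$
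Taylor's formula gives $|\phi(t)-e^t|\le e^{-T'}$. It also gives $\phi\ge0$, because the degree is even. Replace each Softmax by
$$\tilde\sigma(u)_k=\frac{\phi(u_k-\max u)}{\sum_l\phi(u_l-\max u)} .$$
The denominator is at least $\phi(0)=1$. So $\tilde\sigma(u)$ is a probability vector within $2Le^{-T'}$ of $\sigma_S(u)$ in $\ell^1$. Let $\mathcal G$ consist of the $(1,1)$ entries of the modified networks.

**Accuracy.** In both networks, each layer multiplies $1+|X|$ by at most $CB^2$. All states therefore lie in a ball of radius $B^{CD}$. On this ball each original layer is $B^{CD}$-Lipschitz and differs from its modification by at most $B^{CD}e^{-T'}$. After $2D$ layers, the outputs differ by at most $B^{CD^2}e^{-T'}$. This is at most $\eta$ when $C_2$ is large.

**Counting.** We use Warren's bound in the following form [15, 16]. If $s\ge\omega$, then $s$ polynomials of degree at most $\delta$ in $\omega$ variables take at most $(8e\delta s/\omega)^\omega$ sign vectors in $\{-,0,+\}^s$.

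Fix the active positions as in B.2. On each input, the modified network makes $O(D)$ comparisons: ReLU signs, comparisons between scores, cut-off tests, and the final threshold test. Once the outcomes of the earlier comparisons are fixed, each compared quantity is a quotient of polynomials in $\theta$. Its denominator is nonzero at every $\theta$ that produces those outcomes.

Write the state over a common denominator, and let $\delta$ bound the degrees of that denominator and of the numerators. A feed-forward layer replaces $\delta$ by at most $\delta+2$. An active attention layer replaces it by at most $CT'(\delta+1)$. So all degrees are at most $CD(CT')^A$.

The signs of $M2^{CD}$ such numerators and denominators determine the pattern. By Warren's bound,
$$\log\Pi(\mathcal G,M)\lesssim D\,(\log M+D+A\log T).\qquad∎$$

### B.4 Proof of Theorem 5.1

**Lemma B.3.** *There is $c_0\in(0,1)$ with the following property. Let $M=n^{d_0}$ for an integer $n\ge1$, and let $\mathcal G$ be a class of Borel functions with $\Pi(\mathcal G,M)<\frac12e^{M/8}$. Then some $(\alpha,K)$-Hölder function has $L^1$ distance at least $c_0n^{-\alpha}$ from $\mathcal G$.*

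*Proof.* Fix a smooth $\psi$ with compact support in $(0,1)^{d_0}$ that equals $1$ on $U=[\frac14,\frac34]^{d_0}$. For signs $s=(s_i)$ indexed by $i\in\{0,\dots,n-1\}^{d_0}$, put
$$f_s(x)=c_1n^{-\alpha}\sum_is_i\,\psi(nx-i).$$
Its derivatives of order $j\le r+1$ are $O(c_1n^{j-\alpha})$. So $f_s$ is $(\alpha,K)$-Hölder for a small constant $c_1$.

Let $c_0=c_1\operatorname{vol}(U)/8$. Suppose that for each $s$ some $g_s\in\mathcal G$ satisfies $\|f_s-g_s\|_1<c_0n^{-\alpha}$. For $u\in U$, let $e(s,u)$ be the fraction of indices $i$ at which $\mathbf 1[g_s((i+u)/n)>0]\ne\mathbf 1[s_i>0]$. At each such point the error is at least $c_1n^{-\alpha}$. Hence
$$\|f_s-g_s\|_1\ge c_1n^{-\alpha}\int_Ue(s,u)\,du .$$
So there is $u\in U$ for which the average of $e(s,u)$ over $s$ is at most $1/8$. For this $u$, at least $2^{M-1}$ sign vectors satisfy $e(s,u)\le1/4$.

By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most $2^Me^{-M/8}$ vectors. Thus $\mathcal G$ has at least $\frac12e^{M/8}$ patterns on the points $(i+u)/n$, a contradiction. ∎

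To prove the theorem it suffices to treat $p=1$ and the $(1,1)$ entry. Let $C_3$ be a large constant, and choose $M=n^{d_0}$ with $C_3\Gamma\le M\le2^{d_0}C_3\Gamma$. Since $\Gamma\le3D^4$, we have $\log M\lesssim\log C_3+\log D$.

If the first term attains the minimum in $\Gamma$, take $\mathcal G=\mathcal T_{11}(D,A,B)$ and use Proposition 5.3. Otherwise take $\mathcal G$ from Proposition 5.4 with $\eta=c_0n^{-\alpha}/2$. In that case $\log T\lesssim\log C_3+\log(D\log B)$.

In both cases $\log\Pi(\mathcal G,M)\le C\Gamma\log C_3$, with $C$ independent of $C_3$. For large $C_3$ this is less than $M/8-\log2$. Lemma B.3 then gives
$$\mathcal E_p(D,A,B)\ge\tfrac12c_0n^{-\alpha}\gtrsim\Gamma^{-\alpha/d_0}.$$
For $A=D$ and $B=\infty$, accuracy $\varepsilon$ forces $D^4/\log D\gtrsim\varepsilon^{-d_0/\alpha}$. This implies $\log D\gtrsim\log(1/\varepsilon)$, and the last assertion follows. ∎

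## Appendix C. Details of the Regression Application

**Proof of Theorem 6.1.** We may assume that $N$ is large. For $f\in\mathcal F_D$, put
$$\Delta(f)=\mathbb E|f(X)-f^*(X)|^2,\qquad\Delta_N(f)=\frac1N\sum_{i=1}^N\big(|f(X_i)-Y_i|^2-|f^*(X_i)-Y_i|^2\big).$$
Let $\mathcal N(t)$ be the largest empirical $L^1$ covering number of $\mathcal F_D$ at radius $t$ on $N$ points. For bounded responses and a uniformly bounded class, [27, Theorem 11.4] gives
$$\mathbb P\{\exists f\in\mathcal F_D:\ \Delta(f)-2\Delta_N(f)\ge t\}\le14\,\mathcal N(ct)\,e^{-ctN}\qquad(t>0),$$
where $c$ depends only on $K$.

Truncation does not increase the pseudo-dimension. By Proposition 5.3, $\mathcal F_D$ therefore has pseudo-dimension $V\lesssim D^2$, and $V\le N$. By [12, Theorem 12.2], a $[-K,K]$-valued class of pseudo-dimension $V\le N$ satisfies $\mathcal N(t)\le(2eKN/(tV))^V$ for $0<t\le2K$. Hence $\log\mathcal N(c/N)\lesssim D^2\log N$. Integrating the tail bound gives
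$$\mathbb E\big[\Delta(\hat f)-2\Delta_N(\hat f)\big]\lesssim\frac{D^2\log N}N .$$

By the definition of $\hat f$, we have $\mathbb E\Delta_N(\hat f)\le\inf_{f\in\mathcal F_D}\Delta(f)+\tau$. Theorem 4.1 with $p=2$, together with the density bound, shows that this infimum is $O(D^{-4\alpha/d_0})$. Thus
$$\mathbb E\Delta(\hat f)\le C\Big(\frac{D^2\log N}N+D^{-4\alpha/d_0}\Big)+2\tau .$$
The stated choice of $D$ balances the two terms. ∎
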